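# A short proof of the excess error bound for compressed neural networks regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li, Sun and Ji (2015) stated a high-probability bound on the excess error of least squares regression when $n$ neurons are compressed to $k$ random linear combinations. As printed, the statement is false under both of their definitions of the compressed set. We prove it, with all its numerical constants, after two corrections: the output of the least squares estimator is truncated, and a dropped factor $M^2$ is restored. The proof adds the compressed neurons one at a time and follows the training error. It needs no Johnson–Lindenstrauss lemma and quotes no covering number theorem. It also removes the factor $\ln(4n/\delta)$ from the cost of compression.

*Keywords:* Regression learning; Neural networks; Compressed projection; Greedy approximation

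## 1. Introduction

Least squares may overfit when a feedforward network has more neurons than there are observations. One remedy is to replace the $n$ neurons by $k<n$ random linear combinations of them. Maillard and Munos (2009) analysed this method for general features. Zhang, Li, Sun and Ji (2015), called ZLSJ below, considered networks with normalized exponential activations. Their main result, Theorem 3.6, is an explicit bound on the excess error with confidence $1-\delta$.

Both analyses have two parts.

1. **Approximation.** A good coefficient vector $c$ is replaced by $A^TAc$, where $A$ is the compression matrix. The Johnson–Lindenstrauss lemma controls the change in the network.
2. **Estimation.** Covering number bounds and concentration inequalities control the sample error in the compressed space.

We do not construct an approximating network. We observe instead that, while the training error exceeds that of a good uncompressed network, a fresh random neuron is likely to reduce it. This is the mechanism of the orthogonal greedy algorithm (DeVore & Temlyakov, 1996; Barron, Cohen, Dahmen, & DeVore, 2008). Here it needs only the Cauchy–Schwarz inequality and a fourth moment. Two direct exponential moment computations then turn training error into excess error.

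The ZLSJ theorem cannot be proved word for word. Its compressed set is defined twice, first as a linear space and then with an $\ell_1$ constraint, and we give a counterexample for each. We use the linear space and truncate predictions to the range $[-M,M]$ of the responses, as Maillard and Munos do. We also restore a factor $M^2$ in one term. This factor is necessary for large $M$, and for $M\le1$ our bound implies the printed one. The three matrix distributions, the confidence level and all numerical constants are retained.

Section 2 fixes notation and Section 3 derives the bound, with two short computations placed in the appendices. Section 4 compares the proof with earlier work, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Preliminaries on neural networks and regression learning

Let $X\subset\mathbb R^d$ be compact and let $|\cdot|$ denote the Euclidean norm. For fixed centres $a_1,\dots,a_n\in\mathbb R^d$ and $B>0$, the activation functions are

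$$\phi_j(x)=\frac{e^{-B|x-a_j|}}{\sum_{i=1}^n e^{-B|x-a_i|}},\qquad j=1,\dots,n.$$

They are positive and sum to one, so $\phi=(\phi_1,\dots,\phi_n)^T$ satisfies $|\phi(x)|\le1$. The proof uses nothing else about them.

Let $\rho$ be a probability distribution on $X\times[-M,M]$, where $M>0$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consist of $m\ge2$ independent draws from $\rho$. Write

$$\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

The regression function is $f_\rho(x)=\mathbf E[y\mid x]$. The excess error and its empirical version are

$$R(f)=\mathcal E(f)-\mathcal E(f_\rho)=\int_X(f-f_\rho)^2d\rho_X,\qquad R_{\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho).$$

They are the mean and the sample mean of $h_f(x,y)=(f(x)-y)^2-(f_\rho(x)-y)^2$.

Put $L=M\ln m$. The uncompressed network set and its approximation error are

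$$\mathcal F_{m,n}=\Big\{c\cdot\phi:\ \sum_{j=1}^n|c_j|\le L\Big\},\qquad D=\inf_{f\in\mathcal F_{m,n}}R(f).$$

By compactness the infimum is attained at some $f^*=c^*\cdot\phi$. We have $|c^*|\le L$ and $\|f^*\|_\infty\le L$.

Finally, let $\pi g=\max\{-M,\min\{M,g\}\}$. Since $|y|\le M$, every $g$ satisfies

$$R_{\mathbf z}(\pi g)\le R_{\mathbf z}(g),\qquad R(\pi g)\le4M^2. \tag{1}$$

## 3. Compressed regression learning algorithm

Let $A$ be a $k\times n$ matrix, independent of $\mathbf z$, whose entries are drawn independently from one of these distributions:

- the Gaussian distribution $\mathcal N(0,1/k)$;
- $\pm1/\sqrt k$, each with probability $1/2$;
- $\pm\sqrt{3/k}$, each with probability $1/6$, and $0$ otherwise.

The compressed neurons, the compressed set and the least squares estimator are

$$\psi_i=\sum_{j=1}^nA_{i,j}\phi_j,\qquad \mathcal G_k=\operatorname{span}\{\psi_1,\dots,\psi_k\},\qquad g_{\mathbf z}\in\arg\min_{g\in\mathcal G_k}\mathcal E_{\mathbf z}(g).$$

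Any minimizer may be chosen. Rescaling $A$ does not change $\mathcal G_k$, so the values $\pm1/k$ that ZLSJ print for the second distribution are also covered.

In each case the entries of $\sqrt kA$ have mean $0$, variance $1$ and fourth moment at most $3$. We need only the following consequence.

**Lemma 3.1.** *If $\omega$ is a row of $\sqrt kA$ and $v,w\in\mathbb R^n$, then*

$$\mathbf E(\omega\cdot v)^2=|v|^2,\qquad \mathbf E\big[(\omega\cdot v)^2(\omega\cdot w)^2\big]\le3|v|^2|w|^2.$$

**Proof.** Expanding gives the first identity, and also $\mathbf E(\omega\cdot v)^4=3|v|^4+\sum_j(\mathbf E\omega_j^4-3)v_j^4\le3|v|^4$. Now apply Cauchy–Schwarz. □

We first bound the training error lost by compression.

**Theorem 3.2.** *Fix $\mathbf z$ and $f=c\cdot\phi$ with $|c|\le L$. With probability at least $1-e^{-k/30}$ over $A$,*

$$\mathcal E_{\mathbf z}(g_{\mathbf z})\le\mathcal E_{\mathbf z}(f)+\frac{30L^2}{k}.$$

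**Proof.** Replace $A$ by $\sqrt kA$. Identify each function with its vector of values at $x_1,\dots,x_m$, and give $\mathbb R^m$ the inner product $\langle u,u'\rangle=\frac1m\sum_lu_lu'_l$. Let $g_i$ be the projection of $\mathbf y=(y_1,\dots,y_m)$ onto the span of $\psi_1,\dots,\psi_i$, with $g_0=0$. The gaps

$$\Delta_i=\|\mathbf y-g_i\|^2-\|\mathbf y-f\|^2$$

are nonincreasing. Put $Z_i=\exp(-4L^2/\Delta_i)$ if $\Delta_i>0$, and $Z_i=0$ otherwise. We show that $\mathbf EZ_i\le\frac56\mathbf EZ_{i-1}$.

Condition on the first $i-1$ rows. We may assume $\Delta_{i-1}>0$, since otherwise $Z_i=0$. Let $r=\mathbf y-g_{i-1}$ and $v=(\langle r,\phi_j\rangle)_{j=1}^n$. Because $r\perp g_{i-1}$,

$$\Delta_{i-1}=2\langle r,f\rangle-\|f-g_{i-1}\|^2\le2c\cdot v\le2L|v|.$$

In particular $v\ne0$. Let $\omega$ be the $i$th row, and put

$$\xi=\frac{\omega\cdot v}{|v|}=\frac{\langle r,\psi_i\rangle}{|v|},\qquad W=\frac{\xi^2}{\|\psi_i\|^2},$$

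with $0/0=0$. Subtracting the best multiple of $\psi_i$ from $r$ lowers $\|r\|^2$ by $|v|^2W$. Hence

$$\Delta_{i-1}-\Delta_i\ge|v|^2W\ge\frac{\Delta_{i-1}^2}{4L^2}W. \tag{2}$$

If $\Delta_i>0$, dividing by $\Delta_{i-1}\Delta_i\le\Delta_{i-1}^2$ gives $4L^2/\Delta_i\ge4L^2/\Delta_{i-1}+W$. So in all cases

$$Z_i\le e^{-W}Z_{i-1}\le\Big(1-\frac W{1+W}\Big)Z_{i-1}.$$

Since $\|\psi_i\|^2=\frac1m\sum_l(\omega\cdot\phi(x_l))^2$ and $|\phi|\le1$, Cauchy–Schwarz and Lemma 3.1 give

$$1=(\mathbf E\xi^2)^2\le\mathbf E\Big[\frac W{1+W}\Big]\,\mathbf E\big[\xi^2\|\psi_i\|^2+\xi^4\big]\le6\,\mathbf E\Big[\frac W{1+W}\Big].$$

This proves the claim. As $Z_0\le1$, we get $\mathbf EZ_k\le e^{-k/6}$. By Markov's inequality,

$$\mathbf P(\Delta_k>30L^2/k)=\mathbf P(Z_k>e^{-2k/15})\le e^{2k/15-k/6}=e^{-k/30}.\qquad\square$$

It remains to compare empirical and expected errors. We use the following standard fact.

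**Lemma 3.3** (Hoeffding, 1963). *If $Y\in[-1,1]$, then $\mathbf Ee^{\lambda(Y-\mathbf EY)}\le e^{\lambda^2/2}$ for all real $\lambda$.*

**Proof.** The logarithm of the left side vanishes at $\lambda=0$, as does its derivative. Its second derivative is the variance of $Y$ under a reweighted distribution, so it is at most $1$. □

The first comparison concerns one fixed function.

**Theorem 3.4.** *Let $\|f\|_\infty\le b$ and $t>0$. With probability at least $1-e^{-t}$,*

$$R_{\mathbf z}(f)\le\frac54R(f)+\frac{3(b+3M)^2t}{m}.$$

The second holds on the whole compressed set.

**Theorem 3.5.** *Fix $A$, and let $k\le m$ and $t>0$. With probability at least $1-e^{-t}$, every $g\in\mathcal G_k$ satisfies*

$$R(\pi g)\le2R_{\mathbf z}(\pi g)+\frac{M^2}{m}\Big(32k\ln\frac{4m}k+16t\Big).$$

The proofs are in Appendices A and B.

Now apply Theorem 3.5 to $g_{\mathbf z}$, and bound its empirical term by (1), Theorem 3.2 and Theorem 3.4:

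$$R_{\mathbf z}(\pi g_{\mathbf z})\le R_{\mathbf z}(f^*)+\frac{30L^2}k\le\frac54D+\frac{3(L+3M)^2t}m+\frac{30L^2}k.$$

Thus, for $k\le m$ and with probability at least $1-2e^{-t}-e^{-k/30}$,

$$R(\pi g_{\mathbf z})\le\frac52D+\frac{32M^2k}m\ln\frac{4m}k+\frac{60L^2}k+\frac{\big(16M^2+6(L+3M)^2\big)t}m. \tag{3}$$

The corrected ZLSJ theorem follows from (3) by comparing constants.

**Theorem 3.6.** *Let $0<\delta<1$ and $k<n$, and suppose that $k\le m$ or $M\ge1$. Put $s=\sqrt{3/k}\,\ln m$. With probability at least $1-\delta$ over $A$ and $\mathbf z$,*

$$\begin{aligned}
\mathcal E(\pi g_{\mathbf z})-\mathcal E(f_\rho)\le{}&\frac{16(3M+2s)^2\,k\ln\big(32m(M+s)^2\big)}{3m}+\frac{12M^2(\ln m)^2\ln\frac{4n}\delta}k\\
&+\frac{16(3M+2s)^2}{3m}\ln\frac4\delta+\frac{8(3M+s)^2}{3m}\ln\frac4\delta\\
&+\frac52\Big\{\inf_{f\in\mathcal F_{m,n}}\mathcal E(f)-\mathcal E(f_\rho)\Big\}.
\end{aligned}\tag{4}$$

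**Proof.** Put $t=\ln(4n/\delta)>2$. We have $32m(M+s)^2\ge\max\{4m/k,\,32mM^2\}\ge4$. So all terms of (4) are nonnegative, and the first is at least $48M^2k/m$. The second equals $12L^2t/k$. By (1) we may assume that both are below $4M^2$, whence

$$m>12k,\qquad k>3t(\ln m)^2.$$

These give in turn $k>36$, $\ln m>6$, $k>108t$ and $t>\ln(4k)>6$.

Hence (3) fails with probability at most $3e^{-t}<\delta$. Its second term is at most the first term of (4). Since $M<L/6$, its last two terms total at most

$$\frac{10L^2t}k+\frac{14L^2t}m\le\frac{12L^2t}k.\qquad\square$$

The right side of (4) is the one printed by ZLSJ, except for $M^2$ in the second term. The condition $k<n$ is theirs. Some condition such as "$k\le m$ or $M\ge1$" is needed, because the printed right side is negative when $m$ is fixed, $n=k+1$ is large and $M$ is small enough.

## 4. Related work

This section records where the ideas come from and what is saved relative to earlier proofs.

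### 4.1. Comparison with greedy approximation and generalization bounds

The gap $\Delta_i$ and the derivation of (2) are adapted from Theorem 2.3 of Barron et al. (2008), who also apply their estimate in the empirical norm and truncate the output. They choose each direction greedily. Rates of order $1/k$ in expectation for random directions appear in Stich, Müller and Gärtner (2013) and Griebel and Oswald (2017). The former credit earlier high-probability results to Karmanov. Following the reciprocal of the gap is also a familiar device in optimization. The step supplied here is the contraction of $\exp(-4L^2/\Delta_i)$, which gives exponential confidence from fourth moments alone.

Theorems 3.4 and 3.5 are of a known type; see Lee, Bartlett and Williamson (1996) and Chapter 11 of Györfi, Kohler, Krzyżak and Walk (2002). Appendix A is the usual argument behind Bernstein's inequality. Appendix B uses the second sample of Vapnik and Chervonenkis (1971) and Schläfli's count of the cells of a hyperplane arrangement (see Cover, 1965). For symmetrization inside an exponential moment, see Kanade, Rebeschini and Vaškevičius (2022). Rounding the outputs lets us finish with one two-point inequality, without the packing bounds for Vapnik–Chervonenkis classes that are normally used for truncated linear spaces.

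### 4.2. Comparison with earlier work on compressed regression

ZLSJ rely on the Johnson–Lindenstrauss tail bounds of Achlioptas (2003), on Bernstein's inequality and on a covering number estimate. Maillard and Munos (2009) rely on Johnson–Lindenstrauss bounds and on the theorem of Györfi et al. for truncated least squares. The present proof imports none of these results. It treats the three matrix distributions together and takes no union bound over neurons, so $n$ enters (3) only through $D$.

Short arguments are known for bounds in expectation. Kabán (2014) computes the mean error of $A^TAc$ for a fixed design; see Slawski (2017) for spectral refinements. Mourtada, Vaškevičius and Zhivotovskiy (2021) give a leave-one-out proof for truncated least squares, and show that their inequality does not carry over to high probability. These expectation bounds do not give the logarithmic dependence on $1/\delta$ in (4). Reeve and Kabán (2021) prove high-probability bounds for compressive ensembles using local Rademacher complexities and Johnson–Lindenstrauss maps.

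Our argument also recovers the sample error estimate of ZLSJ for their constrained set

$$\mathcal G_k'=\Big\{\sum_i\beta_i\psi_i:\ \sum_i|\beta_i|\le M\ln m\Big\}.$$

Take $M=1$ and $|A_{i,j}|\le\sqrt{3/k}$, as their calculation implicitly does, and consider the nontrivial range $k\le m$, $s\le1$. Functions in $\mathcal G'_k$ are then bounded by $s$, so truncation has no effect. Apply Theorem 3.5 to the empirical minimizer over $\mathcal G_k'$ and Theorem 3.4 to the minimizer of $R$ over $\mathcal G'_k$, with $t=\ln(2/\delta)$. Since $16+6(3+s)^2\le8(3+s)^2$, with confidence $1-\delta$ the excess error is at most $\frac52\inf_{\mathcal G_k'}R$ plus the first, third and fourth terms of (4).

It is the approximation step that fails for $\mathcal G_k'$. ZLSJ use the coefficients $\beta=Ac^*$, which need not satisfy the constraint. For a random sign matrix and $c^*=(L,0,\dots,0)^T$, their $\ell_1$ norm is $\sqrt kL$.

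## 5. Counterexamples and analysis

These examples explain the corrections and play no part in the proof. By the *printed bound* we mean the right side of (4) without $M^2$ in its second term.

Take $X=[0,1]$, $B=1$ and $a_j=j-1$. On $X$,

$$\phi_1(x)=\frac1{1+Ce^{2x}},\qquad \phi=\phi_1e_1+(1-\phi_1)q,$$

where $C=\sum_{j=1}^{n-1}e^{-j}<1$, $e_1$ is the first coordinate vector, and $q$ is a fixed probability vector with $q_1=0$. Let $\rho_0$ be the point mass at $(0,M)$. Since $\phi_1(0)>1/2$, we have $D=0$ for $\rho_0$ once $\ln m\ge2$.

**Example 1 (the constrained set).** Take $\rho_0$ with $M=1$, $n=m+1$ and $k=\lfloor\sqrt m\rfloor$, and let $m\to\infty$. For each of the three distributions, $\max|A_{i,j}|\le(\ln m)/\sqrt k$ with probability tending to one. Every $g\in\mathcal G_k'$ then has $\|g\|_\infty\le(\ln m)^2/\sqrt k\to0$. So the excess error tends to $1$ in probability, with or without truncation, while the printed bound tends to $0$.

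**Example 2 (the linear space without truncation).** Fix $M=1$, $m\ge3$ and $2\le k<n$. The vectors $Ae_1$ and $Aq$ are linearly independent with positive probability, and almost surely in the Gaussian case. On that event $\mathcal G_k$ consists of all affine functions of $\phi_1$.

Let $\rho$ give mass $1/m$ to $(1,0)$ and split the rest equally between $(0,0)$ and $(\varepsilon,1)$. With probability $(1-1/m)^m(1-2^{1-m})\ge2/9$, the sample contains both of the latter points and omits $(1,0)$. When both events occur, least squares interpolates, and

$$g_{\mathbf z}(1)=\frac{\phi_1(1)-\phi_1(0)}{\phi_1(\varepsilon)-\phi_1(0)}\longrightarrow\infty\qquad(\varepsilon\downarrow0).$$

So $R(g_{\mathbf z})\ge g_{\mathbf z}(1)^2/m$ is arbitrarily large, with a positive probability that does not depend on $\varepsilon$. The printed bound stays bounded because $D\le1$. It therefore fails for small $\delta$, and for every $\delta<2/9$ in the Gaussian case. This instability of untruncated linear predictors is well known; see Section 2 of Mourtada et al. (2021).

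**Example 3 (the factor $M^2$).** Use the third matrix distribution, and fix $k<n$ and $\delta<(2/3)^{kn}$. Take $\rho_0$ with $M=m\to\infty$. With probability greater than $\delta$ we have $A=0$, and then $R(\pi g_{\mathbf z})=M^2$. The printed bound is $o(M^2)$. ZLSJ lose the factor in the proof of their Theorem 3.2, where $(M\ln m)^2$ becomes $(\ln m)^2$.

## 6. Conclusions

Once the output is truncated and the factor $M^2$ is restored, the ZLSJ bound holds with its original constants. It follows from a one-step contraction for the training error and two elementary exponential moment estimates. The same proof gives the sharper bound (3) for any features with $|\phi(x)|\le1$ and any matrix whose entries, after a common rescaling, are independent with mean $0$, variance $1$ and fourth moment at most $3$.

## Appendix A. Proof of Theorem 3.4

**Proof.** Put $K=(b+3M)^2$ and $\lambda=1/(3K)$. From $h_f=(f-f_\rho)(f+f_\rho-2y)$ we get $|h_f|\le K$ and $\mathbf Eh_f^2\le KR(f)$. Since $e^u\le1+u+\frac34u^2$ for $|u|\le1$,

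$$\mathbf Ee^{\lambda h_f}\le1+\tfrac54\lambda R(f)\le e^{\frac54\lambda R(f)}.$$

By independence, $\mathbf E\exp\{\lambda m(R_{\mathbf z}(f)-\frac54R(f))\}\le1$. Markov's inequality finishes the proof. □

## Appendix B. Proof of Theorem 3.5

**Proof.** By scaling we may take $M=1$.

*Rounding.* Cut $[-1,1]$ into $\lceil m/k\rceil$ equal intervals, assigning each cut point to the interval on its left. Round each value of $\pi g$ to the midpoint of its interval, and let $\mathcal H$ be the set of functions so obtained from $g\in\mathcal G_k$. Values move by at most $k/m$. So squared losses move by at most $4k/m$, and $R-2R_{\mathbf z}$ moves by at most $12k/m$.

*Counting.* Let $C(J,k)$ be the largest number of outcome vectors of $J$ tests of the form $w\cdot\beta>\tau$, as $\beta$ ranges over $\mathbb R^k$. The points with a given outcome form a convex set, and a new test can split this set only if the set meets the test's hyperplane. Thus

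$$C(J,k)\le C(J-1,k)+C(J-1,k-1),\qquad C(0,k)=C(J,0)=1.$$

By induction, $C(J,k)\le\theta^{-k}(1+\theta)^J$ for $0<\theta\le1$. The rounded values of $\sum_i\beta_i\psi_i$ at $2m$ given points are determined by at most $2m^2/k$ such tests. Taking $\theta=k^2/(2m^2)$ shows that $\mathcal H$ has at most

$$N=(2em^2/k^2)^k$$

restrictions to any $2m$ points.

*Swapping.* Put $u_f=(f-f_\rho)^2\in[0,4]$, and let $x_1',\dots,x_m'$ be fresh independent draws from $\rho_X$. Jensen's inequality gives

$$\mathbf E\sup_{f\in\mathcal H}e^{\frac m{16}(R(f)-2R_{\mathbf z}(f))}\le\mathbf E\sup_{f\in\mathcal H}\prod_{i=1}^m\exp\Big(\frac{u_f(x_i')}{16}-\frac{h_f(x_i,y_i)}8\Big). \tag{5}$$

Condition on the unordered pairs $\{x_i,x_i'\}$. What remains random, independently for each $i$, is a fair choice of which point is $x_i$, followed by the label $y_i\sim\rho(\cdot\mid x_i)$. The supremum on the right is at most a sum of $N$ or fewer products, one for each restriction, and each product has independent factors.

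Since $h_f=u_f-2(f-f_\rho)(y-f_\rho)$, Lemma 3.3 gives

$$\mathbf E[e^{-h_f/8}\mid x]\le e^{-u_f(x)/8+u_f(x)/32}=e^{-3u_f(x)/32}.$$

Let $\alpha,\gamma\in[0,4]$ be the values of $u_f$ on the $i$th pair. The $i$th factor then has conditional mean at most

$$\frac{e^{(2\alpha-3\gamma)/32}+e^{(2\gamma-3\alpha)/32}}2=e^{-(\alpha+\gamma)/64}\cosh\frac{5(\alpha-\gamma)}{64}\le1,$$

because $\cosh u\le e^{u^2/2}$ and $(\alpha-\gamma)^2\le4(\alpha+\gamma)$. Hence (5) is at most $N$.

Apply Markov's inequality and undo the rounding. With probability at least $1-e^{-t}$, every $g\in\mathcal G_k$ satisfies

$$R(\pi g)-2R_{\mathbf z}(\pi g)\le\frac{16\ln N+16t+12k}m\le\frac{32k\ln(4m/k)+16t}m,$$

where the last step uses $16\ln(2e)+12<32\ln4$. □
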